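# PAC Finite-Time Safety Certification That Competes with Every Sound Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. disturbance samples are needed to certify that a discrete-time system leaves its safe set within $k$ steps with probability at most $\epsilon$. The dynamics and the disturbance set are known, and the disturbance distribution is not. We give one procedure, based on fault injection, that is sound for every system and distribution. We compare it, instance by instance, with all sound procedures, including those designed for the true distribution.

If any of them certifies level $\epsilon/2$ from $m\ge k$ samples, ours certifies level $\epsilon$ from $\widetilde O(bm)$ samples. Here $b$ is the logarithm of the number of disturbance values and initial states when these are finite, and $b=\widetilde O(k\cdot\text{dimension})$ for polynomial systems. In both cases the guarantee is uniform over initial states. For an arbitrary measurable system and a fixed initial state, $\widetilde O(m^2)$ samples suffice, and the exponent 2 is optimal. The analysis also gives multi-step guarantees for sampled barrier conditions that do not depend on the class of barrier functions.

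## 1 Introduction

Safety requirements often specify failure probabilities far below the reciprocal of the amount of available data. Counting observed failures cannot establish such a requirement. Known dynamics may make it possible: if a failure needs several unusual disturbances, it is enough to learn that each of them is fairly rare.

Wu, Wagner, Ong and Xue [1] formulated PAC finite-time safety certification for known dynamics and $M$ disturbance samples. Their scenario bound covers $k$ steps, but cannot certify a failure probability below order $1/M$. Their VC and Rademacher bounds cover one step from one state, and they leave the multi-step and state-uniform extensions open. All three are sufficient conditions. They do not say how much the samples are able to certify about a given system.

We address that question by comparing a single procedure with every sound procedure on every instance. The comparison passes through the system's *fault tolerance*: the largest fraction of disturbances that can be drawn from an arbitrary other distribution while the safety requirement still holds. Our contributions are as follows.

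1. **A Universal Certification Procedure.** We give a $k$-step PAC guarantee for every measurable system (Theorem 1). It is state-uniform under an entropy bound $b$, which finite and polynomial systems satisfy (Theorem 2).
2. **Comparison with All Sound Procedures.** Whatever can be certified at level $\epsilon/2$ from $m\ge k$ samples is certified at level $\epsilon$ from $\widetilde O(bm)$ samples. For a fixed state and no entropy bound, $\widetilde O(m^2)$ samples suffice (Theorem 3). The exponent 2 cannot be lowered, and the condition $m\ge k$ cannot be dropped (Theorem 4).
3. **Barrier Certificates of Arbitrary Complexity.** When $M\ge2k^2$, a convex combination of the robust and the empirical stochastic barrier conditions inherits Theorems 1 and 2 as soundness guarantees, for any class of barrier functions (Theorem 5).

These results concern sample complexity. Our main constant is large, and we do not claim computational efficiency.

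### Related Work

Stochastic barrier certificates go back to [3, 4]. For unknown distributions, they have been combined with scenario optimization [5] in [1, 6], and extended to infinite horizons through robust invariant sets in [2]. Finite abstractions offer another approach [7]; see [8] for a survey. We know of no earlier procedure in this setting that is proved to compete with all sound procedures.

Rare-event simulation starts from a given distribution [9] or a given neighborhood of one [10]. The effect of limited input data is analyzed for tails of i.i.d. sums in [11], and through asymptotic confidence bands in [12].

Several of our ingredients are borrowed. The contamination model is Huber's [13], and measuring statistical difficulty by a modulus of continuity follows Donoho and Liu [14]. Blanc and Valiant [21] compare contamination chosen before and after sampling, at a cost polynomial in the sample size and the logarithm of the domain size.

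Controlling a nonnegative polynomial by its restrictions is the idea of Kim and Vu [16], and passing to a maximal restriction is standard in work on spread measures [17]. The Kim–Vu constants grow at least exponentially with the degree, which here is $k$. The related level-$d$ inequality of [18] is quadratic in the restriction parameter. We need linear dependence on both, and obtain it by maximizing a high moment of the sample statistic and applying the moment method of [19].

The quadratic lower bound is modeled on the gap between identity testing [22] and support-size estimation [23]. Proposition 2 uses the exchangeability argument of conformal e-prediction [24].

**Organization.** Section 2 states the problem and Section 3 gives the results. Section 4 contains a worked example and the lower-bound constructions. Section 5 concludes, and Appendix A contains the remaining proofs.

**Notation.** We write $P^M$ for a product law, $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$, $[L]=\{1,\dots,L\}$, and $|z|$ for the length of a tuple $z$. The symbol $\widetilde O$ hides polylogarithmic factors in the problem parameters, including $1/\epsilon$ and $1/\delta$. Sets and maps are Borel and measures are completed, so the suprema below are measurable.

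## 2 Preliminaries

This section defines the system and the benchmark against which procedures are measured.

**System model.** Consider
$$x(t+1)=f(x(t),d(t)),\qquad x(t)\in\mathbb R^n,\quad d(t)\in\mathbb D\subseteq\mathbb R^{n_d}. \tag{1}$$
The map $f$ and the set $\mathbb D$ are known. The disturbances are i.i.d. with an unknown law $P$ on $\mathbb D$. We observe $D^M=(d^{(1)},\dots,d^{(M)})\sim P^M$ and denote its empirical law by $\widehat P$.

**$k$-step safety certification.** Let $\mathbb X$ be the safe set and $\mathbb X_0\subseteq\mathbb X$ the initial states of interest. Set $F_x(d_1,\dots,d_k)=1$ if these disturbances drive (1) from $x$ out of $\mathbb X$ within $k$ steps, and $F_x=0$ otherwise. The failure probability is
$$V_x(P)=\int F_x\,dP^k .$$
Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/10]$.

**Definition 1 (Soundness).** A possibly randomized procedure that accepts or rejects on the basis of disturbance samples is *sound for $(x,\epsilon)$* if it accepts with probability at most $\delta$ under every law $Q$ on $\mathbb D$ with $V_x(Q)>\epsilon$.

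**Definition 2 (Instance complexity).** $M_x^*(P,\epsilon)$ is the least $m\ge1$ for which some procedure using $m$ samples is sound for $(x,\epsilon)$ and accepts with probability at least $1/2$ under $P$. It is infinite if there is no such $m$.

The procedure in Definition 2 may be designed for $P$ and $x$, and may use unlimited computation. Thus $M_x^*$ is a lower bound for every distribution-free certification method.

**Problem 1 (Competitive PAC certification).** Find one sound procedure, not depending on $P$, whose sample requirement is close to $M_x^*$ for every $P$ and $x$.

## 3 Competitive PAC Finite-Time Safety Certification

Subsection 3.1 derives a condition that every certifiable instance satisfies. Subsection 3.2 turns it into a procedure, Subsection 3.3 solves Problem 1, and Subsection 3.4 treats barrier functions.

### 3.1 A Necessary Condition for Certification

**Definition 3 (Fault tolerance).** For $r\in[0,1]$, let
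$$\omega_x(P,r)=\sup_R V_x\big((1-r)P+rR\big),$$
where $R$ ranges over all laws on $\mathbb D$. We call a draw from $R$ a *fault*. The *fault tolerance* is $\rho_x(P,\epsilon)=\sup\{r:\omega_x(P,r)\le\epsilon\}$, with $\sup\emptyset=0$.

The set of mixtures grows with $r$, so $\omega_x$ is nondecreasing in $r$.

**Lemma 1.** Suppose a procedure using $m$ samples is sound for $(x,\epsilon)$ and accepts with probability greater than $2\delta$ under a law $P$. Then $\omega_x(P,\frac1{2m})\le\epsilon$. In particular,
$$M_x^*(P,\epsilon)\ge\frac{1}{2\rho_x(P,\epsilon)} .$$

The proof is in Appendix A.1. A converse is harder, because a sound procedure must also exclude all the unsafe laws that are not contaminations of $P$.

### 3.2 Certification via Fault Injection

Let $\bar F_x$ be the average of $F_x$ over all orderings of its $k$ arguments. For $z\in\mathbb D^j$ with $0\le j\le k$, define
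$$p_x(P,z)=\int\bar F_x(z,\cdot)\,dP^{k-j},\qquad 
\hat p_x(z)=\operatorname*{avg}_{i_1,\dots,i_{k-j}\text{ distinct}}\bar F_x\big(z,d^{(i_1)},\dots,d^{(i_{k-j})}\big).$$
Thus $\hat p_x(z)$ is the failure probability when the faults $z$ are injected at random times and the other steps replay recorded samples without replacement. For the empty tuple, $p_x(P,\emptyset)=V_x(P)$.

Choose an integer $q\ge\ln(M/\delta)$ and set
$$C=10^6,\qquad \ell=\ln\frac4\epsilon,\qquad r=\frac{C\ell^2q}{M},\qquad \beta=\frac{kr}{e^3\ell}. \tag{2}$$
If $r>1/k$, the procedure accepts no state. **For the rest of the analysis of this procedure we assume $r\le1/k$**, that is, $M\ge C\ell^2qk$. The procedure accepts the states in
$$\mathbb X_s=\Big\{x\in\mathbb X_0:\ \beta^{|z|}\,\hat p_x(z)\le\tfrac34\epsilon\ \text{ for all }z\Big\}. \tag{3}$$
Only tuples with $|z|<\ell$ need checking, since $\beta\le1/e$. The population counterpart of the test statistic is
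$$\Lambda_x(P,\alpha)=\sup_z\alpha^{|z|}p_x(P,z)\ \ge\ V_x(P).$$

**Lemma 2.** Let $x\in\mathbb X_0$.

(i) For any law $P$, if $\omega_x(P,r)\le\epsilon/2$, then $\Lambda_x(P,e\beta)\le\epsilon/2$.

(ii) If $M\ge2k^2$ and $\omega_x(\widehat P,r)\le\epsilon/2$, then $x\in\mathbb X_s$.

The next lemma is the main technical step. It controls the test statistic to within a constant factor of $\Lambda_x$, with only logarithmic dependence on $1/\epsilon$.

**Lemma 3 (Relative concentration).** Let $\alpha\in[\beta,1]$, $\Lambda=\Lambda_x(P,\alpha)$ and $D^M\sim P^M$.

(i) Every $z$ satisfies $\alpha^{|z|}\|\hat p_x(z)\|_q\le1.1\max\{\Lambda,\epsilon/2\}$.

(ii) If $\Lambda\ge\epsilon/2$, there is a tuple $z^*$, not depending on $D^M$, such that
$$P^M\big[\alpha^{|z^*|}\hat p_x(z^*)<0.8\Lambda\big]\le e^{-q}.$$

**Theorem 1 (State-pointwise PAC $k$-step guarantee).** For every system (1), every law $P$ and every $x\in\mathbb X_0$,
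$$P^M\big[x\in\mathbb X_s\Rightarrow V_x(P)\le\epsilon\big]\ge1-\delta .$$

These statements are proved in Appendices A.1–A.3. To control all states and faults simultaneously, we use a growth condition on the system.

**Assumption 1 (Entropy bound).** Let $N=\lceil(M/(\epsilon\delta))^2\rceil$. There is $b\ge1$ with the following property. For every $S\subseteq\mathbb D$ with $|S|\le N$ and every $0\le j\le k$, the functions $\bar F_x(z,\cdot)$, for $(x,z)\in\mathbb X_0\times\mathbb D^j$, have at most $e^{(j+1)b}$ distinct restrictions to $S^{k-j}$.

**Proposition 1.** If $\mathbb X_0$ and $\mathbb D$ are finite, Assumption 1 holds with $b=\max\{1,\ln|\mathbb X_0|,\ln|\mathbb D|\}$. If $f$ is polynomial of degree at most $g$, and $\mathbb X$ is a Boolean combination of at most $g$ polynomial inequalities of degree at most $g$, it holds for any $\mathbb X_0$ and $\mathbb D$ with
$$b=O\Big((n+n_d)\,k\ln\frac{gM}{\epsilon\delta}\Big).$$

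**Theorem 2 (State-uniform PAC $k$-step guarantee).** Let Assumption 1 hold and let $q\ge4(b+\ln(M/\delta))$. For every $P$, with probability at least $1-\delta$,
$$\{x\in\mathbb X_0:\omega_x(P,r)\le\epsilon/2\}\ \subseteq\ \mathbb X_s\ \subseteq\ \{x\in\mathbb X_0:V_x(P)\le\epsilon\}.$$

Both proofs are in Appendix A.4. Controller parameters can be appended to the state as constant coordinates. If the enlarged system satisfies Assumption 1, Theorem 2 also covers a controller chosen after seeing the data.

### 3.3 Comparison with Every Sound Procedure

**Theorem 3 (Competitive certification).** Let $m\ge k$ be an integer and suppose that $M\ge2C\ell^2qm$. The following hold for every $P$.

(a) Under the hypotheses of Theorem 2, with probability at least $1-\delta$,
$$\{x\in\mathbb X_0:M_x^*(P,\epsilon/2)\le m\}\ \subseteq\ \mathbb X_s\ \subseteq\ \{x\in\mathbb X_0:V_x(P)\le\epsilon\}.$$

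(b) For an arbitrary system, if also $M\ge2m^2$, then each $x\in\mathbb X_0$ with $M_x^*(P,\epsilon/2)\le m$ belongs to $\mathbb X_s$ with probability at least $1-\delta$.

The proof is in Appendix A.5. With the smallest admissible $q$, part (a) needs $\widetilde O(bm)$ samples and part (b) needs $\widetilde O(m^2)$. The procedure does not need to know $m$.

Under Assumption 1, Lemma 1 and Theorem 2 also locate the instance complexity:
$$\frac1{2\rho_x(P,\epsilon)}\ \le\ M_x^*(P,\epsilon)\ \le\ \widetilde O\Big(b\,\Big(k+\frac1{\rho_x(P,\epsilon/2)}\Big)\Big).$$

The square in part (b) and the condition $m\ge k$ are unavoidable.

**Theorem 4 (Limits of competitive certification).** Let $\delta=1/10$. In each case below there are a system with finite $\mathbb D$, a state $x$, and a family of laws that all satisfy $M_x^*(P,\epsilon/2)\le m$. Every procedure that is sound for $(x,\epsilon)$ and uses at most $M_0$ samples accepts with probability less than $1/2$ under some law of the family.

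(a) For infinitely many $m$: $k=O(\ln^2m)$, $\ln(1/\epsilon)=O(\ln m)$ and $M_0=\Omega(m^2/\ln^4m)$.

(b) For all large $k$: $|\mathbb D|=k^2$, $\epsilon=1/4$, $m=4$ and $M_0=k/20$.

Examples 2 and 3 prove this theorem.

**Remark 1 (Systems with a margin).** Theorems 1–3 use only that each $F_x$ takes values in $[0,1]$. Suppose $\mathbb X_0$ and $\mathbb D$ can each be divided into at most $J\ge3$ cells, such that moving the initial state and the disturbances within their cells moves the first $k$ states by at most $\mu$. Replace $F_x$ by its supremum over these cells. The resulting procedure is sound for the original system and has $b=\ln J$. It competes with every procedure that certifies staying at distance greater than $\mu$ from the unsafe set. For bounded sets and dynamics that are nonexpansive in $x$ and Lipschitz in $d$, this $b$ grows only logarithmically in $k/\mu$.

### 3.4 Certification via Mixed Barrier Functions

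Membership in $\mathbb X_s$ can be established without enumerating faults. Let $\widehat{\mathbb X}\supseteq\mathbb X\cup f(\mathbb X\times\mathbb D)$.

**Definition 4.** A function $h:\widehat{\mathbb X}\to[0,\infty)$ is a *mixed barrier function* with drift $\lambda\ge0$ if $h\ge1$ on $\widehat{\mathbb X}\setminus\mathbb X$ and, for all $(x,z)\in\mathbb X\times\mathbb D$,
$$\frac{1-r}{M}\sum_{i=1}^M h\big(f(x,d^{(i)})\big)+r\,h\big(f(x,z)\big)\le h(x)+\lambda. \tag{4}$$

These conditions are linear in $(h,\lambda)$, and their number does not grow with $M$.

**Theorem 5.** Let $M\ge2k^2$. Every mixed barrier function, however it is chosen from the data, satisfies
$$\{x\in\mathbb X_0:h(x)+k\lambda\le\epsilon/2\}\subseteq\mathbb X_s .$$
Its $k$-step guarantee is therefore state-pointwise for every system, and state-uniform under the hypotheses of Theorem 2.

The inclusion can be strict, so we do not claim that barrier functions attain Theorem 3.

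For moderate horizons, the following simpler bound has much smaller constants. Its contamination rate carries an extra factor of $k$. Its quantity $\omega_x(\widehat P,\eta)$ is at most $h(x)+k\lambda$ whenever Definition 4 holds with $\eta$ in place of $r$.

**Proposition 2.** For any integers $M,s\ge1$, let $\eta=sk/(M+sk)$. For every $P$ and $x$, with probability at least $1-\delta$,
$$V_x(P)\le\delta^{-1/s}e^{sk^2/M}\,\omega_x(\widehat P,\eta).$$

Both proofs are in Appendix A.6.

**Remark 2 (Relationship with existing works).** The stochastic barrier program of [1] imposes
$$\frac1M\sum_ih(f(x,d^{(i)}))\le h(x)+\lambda-\tau,$$
with a margin $\tau$ of order $M^{-1/2}$ that depends on the barrier class. If $0\le h\le\bar h$ on $\widehat{\mathbb X}$ and $\tau\ge r\bar h$, this constraint implies (4). Under the hypotheses of Theorem 5, the same program therefore gives multi-step guarantees, at the cost of a factor 2 in the failure probability. For polynomial systems, with $q$ as in Theorem 2, they are also state-uniform. These are the two extensions of the Rademacher result left open in [1].

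## 4 Examples

The first example shows the gain over a $1/M$ rate. The other two prove Theorem 4.

**Example 1.** Consider $x(t+1)=x(t)/2+d(t)$ with $x(0)=0$, $\mathbb D=[-1,1]$, $\mathbb X=[-1.7,1.7]$ and $k\ge3$. Suppose that, unknown to the procedure, $P$ is supported on $[-0.1,0.1]$.

Let faults occur at rate $\eta$. Then $|x(t)|\le0.2+0.9u$, where $u$ is the sum of $2^{-i}$ over the lags $i$ for which $d(t-1-i)$ is a fault. Failure requires $u>5/3$. This forces faults at lags 0 and 1, and at lag 2 or 3. Conversely, if all faults equal 1, three consecutive faults cause failure. Hence
$$1-(1-\eta^3)^{\lfloor k/3\rfloor}\le\omega_0(P,\eta)\le2k\eta^3 .$$
For fixed $k$, Lemma 1 and Theorem 2 show that $\epsilon^{-1/3}$ samples are necessary and sufficient, up to logarithmic factors. The scenario bound of [1] requires at least order $\epsilon^{-1}$.

For $k=10$, $M=10^5$ and $\delta=10^{-3}$, Proposition 2 with $s=7$ certifies a failure probability below $2\cdot10^{-8}$. With the same parameters, the scenario bound cannot go below $1.5\cdot10^{-3}$.

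The next examples specify the failure indicator directly. Any $F:\mathbb D^k\to\{0,1\}$ on a finite set $\mathbb D$ arises from a system (1). Let the state encode the word of disturbances received so far, and declare the words with $F=1$ unsafe.

**Example 2 (Proof of Theorem 4(a)).** Let $t$ be large, and put
$$L=t2^t,\qquad\epsilon=\frac1{2L},\qquad k=1+\lceil2t\ln(2/\epsilon)\rceil .$$
For a binary $2^t\times t$ array $w$, let $\Gamma_w=\{(i,j,w_{ij})\}$ be its graph, and let $P_w$ be uniform on these $L$ points. Call $w$ *even* if all its row sums are even, and *odd* if all are odd. The set $\mathbb D$ consists of all triples in $[2^t]\times[t]\times\{0,1\}$ and all even arrays. Failure occurs exactly when $d_1$ is an even array and $d_2,\dots,d_k\in\Gamma_{d_1}$. The family is $\{P_w:w\text{ odd}\}$.

*Each law is easy to certify.* Fix an odd $w$. Every even $z$ differs from $w$ in each row, so $P_w(\Gamma_z)\le1-1/t$. If $V_x(Q)>\epsilon/2$, then some even $z$ has
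$$Q(\Gamma_z)>(\epsilon/2)^{1/(k-1)}\ge1-\frac1{2t}.$$
So $Q$ is at total variation distance greater than $1/(2t)$ from $P_w$. Merging all points outside $\Gamma_w$ into one symbol preserves this distance.

For a known law on $L+1$ symbols, $O(\sqrt L/\tau^2)$ samples suffice to accept that law and to reject any law at distance greater than $\tau$, each with probability at least $9/10$ [22]. Hence $M_x^*(P_w,\epsilon/2)\le m$ for some $m=\Theta(t^2\sqrt L)$.

*The family is hard to certify.* Take a procedure that is sound for $(x,\epsilon)$ and uses $M\le L/4$ samples. For even $z$, mixing the point $z$ into $P_z$ with weight $1/L$ gives failure probability $L^{-1}(1-1/L)^{k-1}>\epsilon$. By Lemma 1, the procedure accepts with probability at most $1/5$ under $P_z$.

Now compare a uniformly random even array with a uniformly random odd array. The sampled positions have the same law in both cases. Unless they cover a whole row, the revealed entries are independent fair bits in both cases. Some row is covered with probability at most $2^t(M/L)^t\le1/4$. Some odd $w$ is therefore accepted with probability at most $1/5+1/4<1/2$. Finally, $L/4=\Omega(m^2/\ln^4m)$. ∎

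**Example 3 (Proof of Theorem 4(b)).** Let $\mathbb D=[k^2]$, and let failure mean that $d_1,\dots,d_k$ are distinct. The family consists of the uniform laws $P_S$ on sets $S$ of size $\lfloor k^2/100\rfloor$.

*Each law is easy to certify.* Accept if four samples all lie in $S$. A law with $Q(S)<1/2$ passes with probability below $1/16$. If $Q(S)\ge1/2$, at least $k/4$ of the $k$ disturbances lie in $S$, except with probability $e^{-k/8}$. By Maclaurin's inequality, i.i.d. draws on $S$ are most likely to be distinct when they are uniform. So, for large $k$,
$$V_x(Q)\le e^{-k/8}+\exp\Big(-\frac{(k/4)(k/4-1)}{2|S|}\Big)\le\frac18 .$$
Thus $M_x^*(P_S,1/8)\le4$.

*The family is hard to certify.* Let $M\le k/20$. The uniform law on $\mathbb D$ has failure probability above $1/2$, and its $M$ samples are distinct with probability above $1/2$. A sound procedure therefore accepts a uniformly random tuple of distinct points with probability at most $1/5$. Under $P_S$ with $S$ uniformly random, the sample is such a tuple unless it contains a repetition. A repetition has probability at most $M^2/(2|S|)\le1/4$. So some $P_S$ is accepted with probability less than $1/2$. ∎

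## 5 Conclusion

Certification from $m$ disturbance samples requires tolerance to faults at a rate of order $1/m$. Under an entropy bound $b$, and for $m\ge k$, such tolerance is also sufficient, up to a factor $\widetilde O(b)$ in the sample size and a factor 2 in the failure probability. Without an entropy bound, the worst-case cost of using one procedure for all distributions is quadratic, up to logarithms.

It remains open whether the factor $k$ in $b$ is needed for polynomial systems, and whether the guarantee of Theorem 3 can be attained efficiently for useful classes of dynamics.

## Appendix A: Proofs in the Paper

### A.1 The proofs of Lemmas 1 and 2

*Lemma 1.* Let $Q=(1-\frac1{2m})P+\frac1{2m}R$. As measures, $Q^m\ge(1-\frac1{2m})^mP^m\ge\frac12P^m$. The procedure thus accepts under $Q$ with probability greater than $\delta$, and soundness gives $V_x(Q)\le\epsilon$. The bound on $M_x^*$ follows because $1/2>2\delta$. ∎

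*Lemma 2(i).* Put $\alpha=e\beta=kr/(e^2\ell)\le1/e$, and let $z\in\mathbb D^j$. If $j=0$, then $p_x(P,z)\le\omega_x(P,r)$. If $j\ge\ell$, then $\alpha^j\le\epsilon/4$.

Suppose $1\le j<\ell$. At each step, with probability $r$ pick a uniform label $i\in[j]$ and use $z_i$. Otherwise draw from $P$. The probability that each label is picked exactly once is
$$\frac{k!}{(k-j)!}\Big(\frac rj\Big)^j(1-r)^{k-j}\ \ge\ \frac1e\Big(\frac{kr}{ej}\Big)^j\ \ge\ \alpha^j .$$
Here we used $k!/(k-j)!\ge(k!)^{j/k}\ge(k/e)^j$ and $(1-1/k)^{k-1}\ge1/e$. Given this event, the failure probability is $p_x(P,z)$. Hence $\alpha^jp_x(P,z)\le\omega_x(P,r)\le\epsilon/2$. ∎

*Lemma 2(ii).* Up to $k$ uniform indices in $[M]$ are distinct with probability at least $1-k^2/(2M)\ge3/4$. So $\hat p_x(z)\le\frac43p_x(\widehat P,z)$. Part (i), applied to $\widehat P$, gives $\beta^{|z|}\hat p_x(z)\le\frac23\epsilon$ for all $z$. ∎

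### A.2 A moment inequality

We need a version of the inequalities of [19] in which the leave-one-out variables need not lie below $Z$.

**Lemma 4.** Let $Z$ be a bounded function of finitely many independent variables. For each $i$, let $Z^{(i)}$ be a bounded function of all of them except the $i$-th. Put $K^2=\sum_i(Z-Z^{(i)})^2$ and $\Delta=\max_i|Z-Z^{(i)}|$. For every integer $q\ge2$,
$$\|Z-\mathrm EZ\|_q\le3\sqrt q\,\|K\|_q+q\|\Delta\|_q .$$

*Proof.* Let $\mathrm E_i$ integrate out the $i$-th variable. For bounded $W\ge0$ and $1<\theta\le2$, the tensorization inequality of [20] states that
$$\mathrm EW^\theta-(\mathrm EW)^\theta\le\sum_i\mathrm E\big[W^\theta-(\mathrm E_iW)^\theta\big].$$
If $W_i\ge0$ does not depend on the $i$-th variable, convexity bounds the $i$-th summand by $\mathrm E[W^\theta-W_i^\theta-\theta W_i^{\theta-1}(W-W_i)]$.

Let $Y=|Z-\mathrm EZ|$ and $Y_i=|Z^{(i)}-\mathrm EZ|$. For an integer $2\le u\le q$, take $W=Y^{u-1}$, $W_i=Y_i^{u-1}$ and $\theta=u/(u-1)$. The expression inside the last expectation equals
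$$u\int_{Y_i}^{Y}v^{u-2}(v-Y_i)\,dv\ \le\ \frac u2(Y+\Delta)^{u-2}(Z-Z^{(i)})^2 .$$
Write $y_u=\|Y\|_u$ and $\kappa=\|K\|_q$. Summing over $i$ and applying Hölder's inequality gives
$$y_u^u-y_{u-1}^u\le\frac u2\,(y_u+\|\Delta\|_q)^{u-2}\kappa^2 .$$

Let $T=\max\{q^2\|\Delta\|_q^2,\ eq\kappa^2\}$. If $y_u^2>T$, put $\xi=e\kappa^2/y_u^2\le1/u$. Then $y_{u-1}^u\ge y_u^u(1-u\xi/2)$. Since $(1-u\xi/2)^{2/u}\ge e^{-2\xi}\ge1-2\xi$, we obtain $y_u^2\le y_{u-1}^2+2e\kappa^2$.

In every case, therefore, $y_u^2\le\max\{T,\ y_{u-1}^2+2e\kappa^2\}$. The Efron–Stein inequality gives $y_1^2\le\operatorname{Var}Z\le\mathrm EK^2\le T$. By induction,
$$y_q^2\le T+2eq\kappa^2\le q^2\|\Delta\|_q^2+9q\kappa^2 .\qquad∎$$

### A.3 The proofs of Lemma 3 and Theorem 1

We omit $x$ and $P$ from the notation.

**Step 1. Independent rows.** Let $B=\lfloor M/k\rfloor$, and arrange $kB$ of the samples in an array $(Y_{t,i})_{t\in[k],\,i\in[B]}$. For $z\in\mathbb D^j$, put
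$$Z_z=B^{-(k-j)}\sum_{i_1,\dots,i_{k-j}\in[B]}\bar F(z,Y_{1,i_1},\dots,Y_{k-j,i_{k-j}}).$$
Then $\mathrm EZ_z=p(z)$, and the average of $Z_z$ over all orderings of the sample is $\hat p(z)$. The triangle inequality gives
$$\|\hat p(z)\|_q\le\|Z_z\|_q,\qquad\|\hat p(z)-p(z)\|_q\le\|Z_z-p(z)\|_q. \tag{5}$$

**Step 2. A maximal tuple.** Let $A=\sup_z\alpha^{|z|}\|Z_z\|_q$, so that $\Lambda\le A\le1$. If $A<\epsilon/2$, then (i) follows from (5) and (ii) is vacuous.

Assume $A\ge\epsilon/2$. Choose $z^*$, of length $j$, such that $Z=Z_{z^*}$ and $a=\|Z\|_q$ satisfy
$$\alpha^ja\ge0.96A. \tag{6}$$
This choice does not depend on the sample, and $0.48\epsilon\le a\le1$. We claim that
$$\|Z-\mathrm EZ\|_q\le0.04a. \tag{7}$$
If $j=k$, then $Z$ is constant and the claim holds. Assume $j<k$.

**Step 3. The influence of one sample.** For $t\le k-j$, let $Z_{t,i}$ be the average of the terms of $Z$ that have $i_t=i$. By symmetry of $\bar F$, its conditional law given $Y_{t,i}=y$ is the law of $Z_{(z^*,y)}$. Hence
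$$\|Z_{t,i}\|_q\le A\alpha^{-j-1}\le\frac{a}{0.96\,\alpha}.$$
Let $H=\max_{t,i}Z_{t,i}$, which is at least $Z$. Since $q\ge\ln M$,
$$\|H\|_q\le M^{1/q}\frac{a}{0.96\,\alpha}\le\frac{3a}\alpha. \tag{8}$$
The variable $Z^{(t,i)}=\frac1{B-1}\sum_{i'\ne i}Z_{t,i'}$ does not depend on $Y_{t,i}$, and
$$Z-Z^{(t,i)}=\frac{Z_{t,i}-Z}{B-1}.$$
Define $K$ and $\Delta$ from these variables as in Lemma 4. Then $\Delta\le H/(B-1)$.

**Step 4. The total influence.** Fix a sample with $Z>0$. Normalizing the terms of $Z$ gives a probability distribution on $[B]^{k-j}$. Its density with respect to the uniform distribution is at most $1/Z$, so its relative entropy is at most $\ln(1/Z)$. Its $t$-th marginal has density $i\mapsto Z_{t,i}/Z$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $\psi(v)=v\ln v-v+1$, this gives
$$\frac1B\sum_{t,i}\psi(Z_{t,i}/Z)\le\ln(1/Z).$$
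Taylor's theorem gives $(v-1)^2\le2\max\{1,v\}\psi(v)$. Hence $(Z_{t,i}-Z)^2\le2HZ\,\psi(Z_{t,i}/Z)$, and
$$K^2\le\frac{2B}{(B-1)^2}\,H\,Z\ln(1/Z). \tag{9}$$
When $Z=0$, both sides vanish.

Moreover, $0\le Z\ln(1/Z)\le Z\ln(1/a)+a/e$. Since $a\ge0.48\epsilon$,
$$\|Z\ln(1/Z)\|_q\le a\big(\ln(1/a)+1/e\big)\le a\ell. \tag{10}$$

**Step 5. Conclusion.** The assumption $r\le1/k$ gives $M/k\ge C$, so $B-1\ge0.99M/k$. By (2) and $\alpha\ge\beta$, we have $k\ell q/(\alpha M)\le e^3/C<1/49000$. From (8)–(10) and the Cauchy–Schwarz inequality,
$$q\|K\|_q^2\le7a^2\,\frac{k\ell q}{\alpha M}\le\frac{a^2}{7000},\qquad q\|\Delta\|_q\le\frac a{10^4}.$$
Lemma 4 now gives (7).

It follows that $p(z^*)\ge0.96a$. By (6), $\Lambda\ge0.96^2A$, so $A\le1.1\Lambda$. Together with (5), this proves (i).

By (5), (7) and Markov's inequality, $\hat p(z^*)\ge(0.96-0.04e)a$ except with probability $e^{-q}$. On this event, (6) gives $\alpha^j\hat p(z^*)\ge0.8A\ge0.8\Lambda$. This proves (ii). ∎

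*Theorem 1.* If $V_x(P)>\epsilon$, then $\Lambda_x(P,\beta)>\epsilon$. By Lemma 3(ii), the tuple $z^*$ violates (3), except with probability $e^{-q}\le\delta$. ∎

### A.4 The proofs of Proposition 1 and Theorem 2

*Proposition 1.* In the finite case there are only $|\mathbb X_0||\mathbb D|^j$ pairs $(x,z)$.

In the polynomial case, there are at most $(N+k)^k$ ways to fill the $k$ steps with points of $S$ and entries of $z$. For each of them, failure is determined by the signs of at most $gk$ polynomials in $(x,z)\in\mathbb R^{n+jn_d}$, each of degree at most $g^{k+1}$. By Warren's bound in the form given in [25], $L$ polynomials of degree at most $G$ in $v$ variables have at most $(8eGL)^v$ sign patterns. We may therefore take
$$b=(n+n_d)\ln\big(8e\,g^{k+2}k(N+k)^k\big).\qquad∎$$

*Theorem 2.* The idea is to replace $P$ by a finitely supported law, for which Assumption 1 permits a union bound.

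**Step 1. A finite population.** Draw $N$ independent points from $P$. Let $P'$ be their empirical law and $S$ its support. Select $M$ of the $N$ points with replacement. Given that the selected indices are distinct, the selection has law $P^M$. An index is repeated with probability at most $M^2/(2N)\le\delta/4$. It therefore suffices to prove the inclusions for this selection, with error probability at most $3\delta/4$.

Regard each $\bar F_x(z,\cdot)$ as a function of $k$ arguments that ignores the last $|z|$. These functions have at most $\Pi=(k+1)e^{(k+1)b}$ restrictions to $S^k$, and $\ln(2\Pi)\le kq$.

The quantity $p_x(P',z)$ differs by at most $k^2/N$ from the corresponding average over distinct population indices. The latter is an average, over orderings of the population, of empirical means of $\lfloor N/k\rfloor$ independent $k$-tuples. Jensen's inequality, symmetrization and Massart's finite-class bound [26, Ch. 26] give
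$$\mathrm E\sup_{x,z}|p_x(P',z)-p_x(P,z)|\le\frac{k^2}N+2\sqrt{\frac{2\ln(2\Pi)}{\lfloor N/k\rfloor}}\le\frac{5\epsilon\delta}C,$$
where we used $kq\le M/C$. By Markov's inequality, except with probability $\delta/4$,
$$\sup_{x,z}|p_x(P',z)-p_x(P,z)|\le0.01\epsilon. \tag{11}$$
Condition on a population satisfying (11). The sample now has law $(P')^M$.

**Step 2. The right inclusion.** If $V_x(P)>\epsilon$, then $V_x(P')>0.99\epsilon$. Apply Lemma 3(ii) with law $P'$, weight $\beta$, and disturbance set $S$ in place of $\mathbb D$. Since $0.8\cdot0.99>3/4$, some tuple with entries in $S$ violates (3), except with probability $e^{-q}$.

This event depends on $x$ only through the restriction of $\bar F_x$ to $S^k$, and there are at most $e^b$ such restrictions. The right inclusion thus fails with probability at most $e^{b-q}\le\delta/4$.

**Step 3. The left inclusion.** If $\omega_x(P,r)\le\epsilon/2$, then Lemma 2(i) and (11) give $\Lambda_x(P',e\beta)\le0.51\epsilon$. Apply Lemma 3(i) with $\alpha=e\beta$. For every $z\in\mathbb D^j$,
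$$\beta^j\|\hat p_x(z)\|_q\le0.561\,\epsilon\,e^{-j}.$$
By Markov's inequality, $(x,z)$ violates (3) with probability at most $(0.748\,e^{-j})^q\le e^{-(j+1)q/4}$.

For given $j$, this event depends only on the restriction of $\bar F_x(z,\cdot)$ to $S^{k-j}$. The left inclusion therefore fails with probability at most
$$\sum_{j\ge0}e^{(j+1)(b-q/4)}\le\sum_{j\ge0}(\delta/M)^{j+1}\le\delta/4.\qquad∎$$

### A.5 The proof of Theorem 3

The hypothesis on $M$ says that $r\le1/(2m)$, which implies $r\le1/k$.

(a) If $M_x^*(P,\epsilon/2)\le m$, Lemma 1 gives $\omega_x(P,r)\le\epsilon/2$. Now apply Theorem 2.

(b) Take a procedure witnessing $M_x^*(P,\epsilon/2)\le m$, and pad it to use exactly $m$ samples. Let $U$ be its acceptance probability, averaged over all ordered $m$-tuples of distinct indices of $D^M$. This is a U-statistic of order $m$ with a kernel in $[0,1]$ and mean at least $1/2$. Hoeffding's inequality [15] states that
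$$P^M[U\le\mathrm EU-v]\le e^{-2\lfloor M/m\rfloor v^2}.$$
Hence $U\ge1/3$, except with probability $e^{-\lfloor M/m\rfloor/18}\le\delta$.

On this event, the procedure accepts under the law $\widehat P$ with probability at least
$$\Big(1-\frac{m^2}{2M}\Big)U\ge\frac14>2\delta .$$
Its soundness holds for all laws, so Lemma 1 applies to $\widehat P$ and gives $\omega_x(\widehat P,r)\le\epsilon/2$. Since $M\ge2m^2\ge2k^2$, Lemma 2(ii) gives $x\in\mathbb X_s$. ∎

### A.6 The proofs of Theorem 5 and Proposition 2

*Theorem 5.* Integrate (4) over $z\sim R$. Under $Q=(1-r)\widehat P+rR$, the expected one-step increase of $h$ from any safe state is at most $\lambda$. Stop the trajectory at its first exit from $\mathbb X$ or at time $k$. The stopped value of $h$ is nonnegative, is at least 1 on failure, and has mean at most $h(x)+k\lambda$. Thus $V_x(Q)\le h(x)+k\lambda$, as in [3]. Take the supremum over $R$ and apply Lemma 2(ii). ∎

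*Proposition 2.* Write $V=V_x(P)$ and $W=e^{sk^2/M}\omega_x(\widehat P,\eta)$. We may assume $V>0$.

Append $s$ independent disturbance sequences of length $k$ to the sample, and let $G$ be the product of their failure indicators. Then $G$ is independent of $D^M$ and has mean $V^s$. Let $T$ be the average of $G$ over all orderings of the $M+sk$ points. Exchangeability gives $\mathrm E[G/T]\le1$, with $0/0=0$.

The empirical law $P^+$ of all the points has the form $(1-\eta)\widehat P+\eta R$. Comparing sampling with and without replacement gives
$$T\le(1+sk/M)^{sk}\,V_x(P^+)^s\le W^s .$$
The event $\mathcal E=\{W^s<\delta V^s\}$ depends only on $D^M$. Therefore
$$V^s\,P^M[\mathcal E]=\mathrm E[G\mathbf 1_{\mathcal E}]\le\delta V^s\,\mathrm E[G/T]\le\delta V^s ,$$
so $P^M[\mathcal E]\le\delta$. ∎
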